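\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Tight Iteration Bounds for Consensus-Based\\ Dantzig-Wolfe Decomposition with a Fixed Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-based Dantzig-Wolfe decomposition (CDWD), due to El Tonbari and Ahmed, is a column generation method that solves each restricted master problem to a tolerance $\epsilon$ with a warm-started Alternating Direction Method of Multipliers (ADMM). We determine its worst-case cost for a fixed ADMM penalty. We assume that the number of blocks, the initial gap and the norms of the dual vectors are bounded and that the columns are of unit scale. The number of linking constraints is unrestricted. With fixed tolerances, the worst case is $\Theta(\epsilon^{-4})$ ADMM iterations, the square of the cost of one master problem. Tightening the tolerances geometrically lowers this to $\Theta(\epsilon^{-3})$. No schedule of tolerances and no uniformly bounded sequence of penalties improves the exponent further, since $\Omega(\epsilon^{-3})$ pricing rounds can be necessary. The hard instances are explicit linear programs with prescribed initial columns and a number of linking constraints polynomial in $1/\epsilon$.
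\end{abstract}

\section{Introduction}

\subsection{Consensus-Based Dantzig-Wolfe Decomposition}
Consider a linear program with $N$ blocks and $m$ linking constraints,
\begin{equation}\label{P}\tag{$P$}
\min\Big\{\sum_{n=1}^N c_n^\top x_n \;:\; \sum_{n=1}^N A_nx_n=t,\quad x_n\in X_n,\ n=1,\dots,N\Big\},
\end{equation}
where each $X_n$ is a polytope. Dantzig-Wolfe decomposition \cite{dw} works in rounds. Each round solves a restricted master problem (RMP) over the extreme points found so far, and the blocks use its dual solution to price new ones.

El Tonbari and Ahmed \cite{ea} remove the need to solve the RMP centrally. Their CDWD algorithm applies consensus ADMM to the dual of the RMP until both residuals are small, and then prices. The next round resumes from the last ADMM iterate. They prove that the recovered primal solution has feasibility violation and optimality gap proportional to the tolerances.

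\subsection{Motivation}
Every ADMM iteration requires an exchange between the coordinator and all blocks, so the total number of iterations measures the communication cost of CDWD. No bound on this number is given in \cite{ea}. One master problem takes $O(\epsilon^{-2})$ iterations at tolerance $\epsilon$. The evident bound on the number of rounds, however, is the number of extreme points. Warm starts might make the whole run about as cheap as one master problem, or the run might be exponentially long.

It is also reported in \cite{ea} that starting with loose tolerances and repeatedly dividing them by ten saves considerable time. We ask whether this device changes the worst case, and whether a better schedule exists.

\subsection{Contribution}
Table~\ref{tab} answers these questions. The penalty is fixed, and the scale of the problem is bounded in the sense of Section~\ref{sec:scale}. The constants depend only on the penalty and the scale, with no further dependence on $m$ or on the number of extreme points.

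\begin{table}[h]
\centering
\caption{Worst-case cost of CDWD at fixed penalty and bounded scale}\label{tab}
\begin{tabular}{lcc}
\toprule
 & ADMM iterations & Pricing rounds\\
\midrule
Fixed tolerances & $\Theta(\epsilon^{-4})$ & $\Theta(\epsilon^{-3})$\\
Tightened tolerances & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

Our first instance has two blocks and $m=O(\epsilon^{-2})$. With fixed tolerances, each of its $\Theta(\epsilon^{-2})$ master problems costs $\Theta(\epsilon^{-2})$ iterations despite the warm start. After $\Omega(\epsilon^{-4})$ iterations, the RMP value is still a constant away from the optimum.

Our second instance has $m=O(\epsilon^{-3})$. It forces $\Omega(\epsilon^{-3})$ rounds for every rule for stopping ADMM and every sequence of penalties below a given constant. Thus the tightening device of \cite{ea} saves a factor of order $1/\epsilon$, and no other schedule saves more.

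The upper bounds show that the warm start stabilizes column generation, although CDWD has no descent test or level constraint. The main step compares the iterates of several rounds with one reference point, whose primal part comes from the first of these rounds and whose dual part comes from the last.

\subsection{Prior Work}
For a fixed convex problem, the ADMM residuals are $O(k^{-1/2})$ after $k$ iterations \cite{hy}, and this exponent is sharp \cite{dy,chen}. The slow examples consist of nearly parallel lines, on which the iterates spiral \cite{bauschke}. We borrow this spiral. What is new in our first instance is a mechanism that restarts it $\Theta(\epsilon^{-2})$ times while all iterates remain bounded.

Column generation with exact master solutions is Kelley's method \cite{kelley} applied to the dual, and Kelley's method can need exponentially many cuts in the dimension \cite[Section 3.3]{nesterov}. Dimension-free bounds are known for methods that are stabilized by design. The level method needs $O(\epsilon^{-2})$ oracle calls \cite{lnn}, and the proximal bundle method with constant stepsize needs $O(\epsilon^{-3})$ \cite{kiwiel,dg}. Barros et al.\ \cite{barros} obtain dimension-free bounds for dual dynamic programming by adding a quadratic term. These analyses do not count the iterations of a distributed master solver. From \cite{lnn} we take the idea of grouping rounds by their gap and using one reference point per group. Adjusting the accuracy of the master during column generation predates CDWD \cite{gondzio}. We know of no earlier bound that matches any entry of Table~\ref{tab} from above or below.

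Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:alg} states the algorithm and our assumptions. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs the instances that attain them.

\section{Preliminaries}\label{sec:prelim}
Let $\{x_n^i\}_{i\in I_n}$ be the extreme points of $X_n$. Column $i$ of block $n$ consists of $A_n^i=A_nx_n^i$ and $c_n^i=c_n^\top x_n^i$. The columns known in round $\ell$ are indexed by $I_n^\ell\subseteq I_n$. The symbol $\norm{\cdot}$ denotes the Euclidean norm.

Dual vectors range over a set $\Pi\subseteq\mathbb R^m$. As in \cite{ea}, this may be $\mathbb R^m$ or the box $[-M,M]^m$. We also allow the Euclidean ball of radius $M$ about the origin. We assume $M>1$, and write $M=\infty$ for $\mathbb R^m$. For finite $M$, the linking constraints of all master problems are understood to be penalized by $M$ times the corresponding dual norm. Define
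\[
\varphi_n^\ell(\pi)=\max_{i\in I_n^\ell}\{A_n^{i\top}\pi-c_n^i\},\qquad
f_n^\ell(\pi)=\varphi_n^\ell(\pi)-\frac{t^\top\pi}{N},\qquad
F^\ell=\sum_{n=1}^Nf_n^\ell,\qquad v_\ell=\min_\Pi F^\ell .
\]
Let $\varphi_n$, $F$ and $v^*$ be the same objects formed with all columns. By duality, $-v_\ell$ is the RMP value and $-v^*$ is the value of the full master problem. The \emph{gap} of round $\ell$ is
\[
\delta_\ell=v^*-v_\ell\ge0 .
\]
Columns are never removed, so $f_n^\ell$ is nondecreasing in $\ell$ and $\delta_\ell$ is nonincreasing.

\section{CDWD Overview}\label{sec:alg}

\subsection{CDWD Algorithm}
We number the ADMM iterations consecutively over the whole run. The state is $\xi^k=(\pi^k,\alpha_1^k,\dots,\alpha_N^k)$, with $\pi^0\in\Pi$ and $\sum_n\alpha_n^0=0$. Given the penalty $\rho>0$, an iteration $k$ of round $\ell$ computes
\begin{equation}\label{admm}
\begin{gathered}
\pi_n^k=\operatorname*{argmin}_{\pi\in\Pi}\Big\{f_n^\ell(\pi)+(\alpha_n^{k-1})^\top\pi+\frac\rho2\norm{\pi-\pi^{k-1}}^2\Big\},\\
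\pi^k=\frac1N\sum_n\pi_n^k,\qquad \alpha_n^k=\alpha_n^{k-1}+\rho(\pi_n^k-\pi^k).
\end{gathered}
\end{equation}
This is the iteration of \cite{ea} with the convexity duals $u_n^k=-\varphi_n^\ell(\pi_n^k)$ eliminated. It preserves $\sum_n\alpha_n^k=0$. The residuals are
\[
r_p^k=\rho\norm{\pi^k-\pi^{k-1}},\qquad r_d^k=\Big(\sum_n\norm{\pi_n^k-\pi^k}^2\Big)^{1/2}.
\]
Let $\epsilon\in(0,1]$ be the target tolerance and let $\epsilon_1=10^q\epsilon$. Round $\ell$ has three steps.
\begin{enumerate}
\item Perform \eqref{admm} at least once, until $r_p^k\le\epsilon_\ell$ and $r_d^k\le\epsilon_\ell$.\footnote{The pseudocode in \cite{ea} leaves the loop when either residual is small. Its text and theorems require both, and we follow them.}
\item Each block finds a column of least reduced cost $c_n^i-A_n^{i\top}\pi^k-u_n^k$. This least value is $z_{SEP}^n=\varphi_n^\ell(\pi_n^k)-\varphi_n(\pi^k)$. The block includes the column in $I_n^{\ell+1}$ if
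\begin{equation}\label{test}
z_{SEP}^n<-\epsilon\max_{i\in I_n^\ell}\norm{A_n^i}.
\end{equation}
\item If some column set has grown, put $\epsilon_{\ell+1}=\epsilon_\ell$. Otherwise, stop if $\epsilon_\ell=\epsilon$, and put $\epsilon_{\ell+1}=\epsilon_\ell/10$ if not.
\end{enumerate}
We speak of \emph{fixed tolerances} when $q=0$. This is Algorithm 1 of \cite{ea} with equal primal and dual tolerances. We speak of \emph{tightened tolerances} when $q=\lfloor\log_{10}(1/\epsilon)\rfloor$, so that $\epsilon_1\in(1/10,1]$. As in \cite[Section 5.1]{ea}, the test \eqref{test} always uses the target tolerance.

\subsection{Scale Assumptions}\label{sec:scale}
Since $\epsilon$ is an absolute tolerance, the data must be normalized. A run has \emph{scale} $B\ge1$ if the following hold.
\begin{enumerate}
\item[(i)] $N$, $\norm t$, $\delta_1$ and all $\norm{A_n^i}$ are at most $B$. Each block has an initial column with $\norm{A_n^i}\ge1/B$.
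\item[(ii)] The vectors $\pi^0$ and $\alpha_n^0$, each $\pi^k$ used for pricing, and at least one minimizer of each $F^\ell$ over $\Pi$ have norm at most $B$.
\end{enumerate}
The optimality bound of \cite{ea} also relies on a bound on the priced dual vector. If $\alpha^0=0$, then (ii) is automatic for the ball when $B\ge M$, and for the box when $B\ge M\sqrt m$.

Below, $C$ denotes a positive constant that depends only on $B$ and $\rho$ and may change between occurrences.

\section{Upper Bounds}\label{sec:upper}
Throughout this section the run has scale $B$. We first bound the movement of ADMM over several rounds, and then show that pricing forces movement.

\subsection{ADMM Across Rounds}
Give the states the norm $\norm{(\pi,\alpha)}_\rho^2=N\rho\norm\pi^2+\rho^{-1}\sum_n\norm{\alpha_n}^2$ and the associated inner product. The step length $\Delta_k=\norm{\xi^k-\xi^{k-1}}_\rho$ satisfies $\Delta_k^2=N(r_p^k)^2/\rho+\rho(r_d^k)^2$. Hence
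\begin{equation}\label{equiv}
\Delta_k/C\le\max\{r_p^k,r_d^k\}\le C\Delta_k .
\end{equation}
The optimality condition of \eqref{admm} reads
\begin{equation}\label{opt}
g_n-t/N+\nu_n=-\alpha_n^k-\rho(\pi^k-\pi^{k-1}),
\end{equation}
where $g_n\in\partial\varphi_n^\ell(\pi_n^k)$ and $\nu_n$ lies in the normal cone of $\Pi$ at $\pi_n^k$. Note that $\norm{g_n}\le B$.

\begin{lemma}\label{lem:bounded}
Every round starts from a state with $\norm\xi_\rho\le C$. For every round $\ell$ there is also a state $\bar\xi^\ell=(\bar\pi^\ell,\bar\alpha^\ell)$ with $\norm{\bar\pi^\ell}\le B$, $\norm{\bar\alpha_n^\ell}\le2B$ and $\sum_n\bar\alpha_n^\ell=0$, such that $\bar\pi^\ell$ minimizes $F^\ell$ over $\Pi$ and
\begin{equation}\label{saddle}
\sum_n\big[f_n^\ell(\pi_n)+(\bar\alpha_n^\ell)^\top\pi_n\big]\ge v_\ell\qquad\text{for all }\pi_1,\dots,\pi_N\in\Pi .
\end{equation}
\end{lemma}
\begin{proof}
The first state is bounded by (ii). Let $k$ end a round, so that $r_p^k,r_d^k\le1$ and $\norm{\pi^k}\le B$. Summing \eqref{opt} gives $\norm{\sum_n\nu_n}\le C$. Any two of the points $\pi_n^k$ are at distance at most $\sqrt2<\sqrt2M$. They therefore cannot lie on opposite facets of the box, or at an obtuse angle on the boundary of the ball. Thus the $\nu_n$ have pairwise nonnegative inner products, and each has norm at most $\norm{\sum_n\nu_n}$. Now \eqref{opt} gives $\norm{\alpha_n^k}\le C$.

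Take $\bar\pi^\ell$ from (ii). There are $\bar g_n\in\partial\varphi_n^\ell(\bar\pi^\ell)$ such that $t-\sum_n\bar g_n$ is normal to $\Pi$ at $\bar\pi^\ell$. Put $\bar\alpha_n^\ell=\frac1N\sum_{n'}\bar g_{n'}-\bar g_n$. Then $\bar\pi^\ell$ minimizes each summand of \eqref{saddle} over $\Pi$, which proves \eqref{saddle}.
\end{proof}

The next lemma is the standard ADMM inequality (cf.\ \cite{boyd}).

\begin{lemma}\label{lem:step}
Let $\bar\xi=(\bar\pi,\bar\alpha)$ with $\bar\pi\in\Pi$ and $\sum_n\bar\alpha_n=0$. Every iteration $k$ of round $\ell$ satisfies
\begin{align*}
\sum_n\big[f_n^\ell(\pi_n^k)+\bar\alpha_n^\top\pi_n^k\big]-F^\ell(\bar\pi)
&\le\langle\xi^{k-1}-\xi^k,\xi^k-\bar\xi\rangle_\rho\\
&=\tfrac12\big(\norm{\xi^{k-1}-\bar\xi}_\rho^2-\norm{\xi^k-\bar\xi}_\rho^2-\Delta_k^2\big).
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{opt}, convexity and $\sum_n\alpha_n^k=0$, the left side is at most
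\[
\sum_n(\bar\alpha_n-\alpha_n^k)^\top\pi_n^k+N\rho(\pi^{k-1}-\pi^k)^\top(\pi^k-\bar\pi).
\]
The vectors $\bar\alpha_n-\alpha_n^k$ sum to zero. We may therefore replace $\pi_n^k$ by $\pi_n^k-\pi^k=(\alpha_n^k-\alpha_n^{k-1})/\rho$, which gives the inner product.
\end{proof}

With $\bar\xi=\bar\xi^\ell$, the left side is nonnegative. So within round $\ell$ we have $\norm{\xi^k-\bar\xi^\ell}_\rho\le C$ and $\sum_k\Delta_k^2\le C$. By \eqref{equiv}, each round ends within $C\epsilon^{-2}$ iterations. Since there are finitely many columns, the run is finite.

\begin{proposition}\label{prop:energy}
Consider consecutive rounds whose gaps are at most $\delta$ and which contain $K$ iterations in total. For every $\eta>0$, these iterations satisfy
\[
\sum_k\Delta_k^2\le C(1+\delta/\eta)+2\eta K .
\]
\end{proposition}
\begin{proof}
Group the rounds by the value of $\lfloor\delta_\ell/\eta\rfloor$. There are at most $1+\delta/\eta$ groups, and each is an interval $\ell_1,\dots,\ell_2$ with $v_{\ell_2}-v_{\ell_1}\le\eta$. In such a group, apply Lemma~\ref{lem:step} with
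\[
\bar\xi=(\bar\pi^{\ell_2},\bar\alpha^{\ell_1}).
\]
Since $f_n^{\ell_1}\le f_n^\ell\le f_n^{\ell_2}$, inequality \eqref{saddle} shows that the left side is at least $v_{\ell_1}-v_{\ell_2}\ge-\eta$. Thus
\[
\Delta_k^2\le\norm{\xi^{k-1}-\bar\xi}_\rho^2-\norm{\xi^k-\bar\xi}_\rho^2+2\eta .
\]
Because of the warm start, this telescopes over the whole group. The initial term is at most $C$ by Lemma~\ref{lem:bounded}. Summing over the groups completes the proof.
\end{proof}

\subsection{Iteration Bounds}

\begin{lemma}\label{lem:price}
Let $k$ be an iteration of round $\ell$.
\begin{enumerate}
\item[(a)] $F^\ell(\pi^k)\le v_\ell+C\Delta_k$.
\item[(b)] If $k$ ends the round, then $F^{\ell+1}(\pi^k)\ge v^*-C(\epsilon+\Delta_k)$.
\item[(c)] If $k$ ends the round and some column set grows, then $F^{\ell+1}(\pi^k)\ge F^\ell(\pi^k)+\epsilon/B-C\Delta_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
All functions involved are $C$-Lipschitz, so replacing $\pi_n^k$ by $\pi^k$ changes their values by at most $C\Delta_k$. Part (a) then follows from Lemma~\ref{lem:step} with $\bar\xi=\bar\xi^\ell$ and the Cauchy-Schwarz inequality.

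A block that passes \eqref{test} has $\varphi_n^{\ell+1}(\pi^k)=\varphi_n(\pi^k)>\varphi_n^\ell(\pi_n^k)+\epsilon/B$. This gives (c). A block that fails it has $\varphi_n^{\ell+1}(\pi^k)\ge\varphi_n(\pi^k)-B\epsilon-C\Delta_k$. Summing over all blocks and using $F(\pi^k)\ge v^*$ gives (b).
\end{proof}

Suppose that $k$ ends round $\ell$ and that another round follows. We have $F^{\ell+1}(\pi^k)\le F^{\ell+1}(\pi^{k+1})+C\Delta_{k+1}$. Combining (b) at $k$ with (a) at $k+1$ yields a constant $C_0\ge1$, depending only on $B$ and $\rho$, such that
\begin{equation}\label{deep}
\delta_{\ell+1}\le C_0(\epsilon+\Delta_k+\Delta_{k+1}).
\end{equation}
If no column set grows in round $\ell$, then $F^{\ell+1}=F^\ell$, and (a), (b) and \eqref{equiv} give
\begin{equation}\label{stage}
\delta_\ell\le C\epsilon_\ell .
\end{equation}

\begin{theorem}[Upper Bounds]\label{thm:upper}
A run of scale $B$ with fixed penalty $\rho$ has at most $C\epsilon^{-3}$ rounds. It has at most $C(\delta_1\epsilon^{-4}+\epsilon^{-3})$ ADMM iterations with fixed tolerances, and at most $C\epsilon^{-3}$ with tightened tolerances.
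\end{theorem}
\begin{proof}
Put $d_j=2^j\epsilon$. Class $0$ consists of the rounds with $\delta_\ell\le2C_0d_0$. Class $j\ge1$ consists of those with $C_0d_j<\delta_\ell\le2C_0d_j$. Each class is an interval of rounds, and we ignore empty classes. Let class $j$ have $T_j$ rounds and $K_j$ iterations, and let $S_j$ be the sum of its $\Delta_k^2$. Let $\sigma_j\in[\epsilon,1]$ be the minimum of $d_j$ and the tolerances $\epsilon_\ell$ used in the class. An iteration that does not end its round has $\Delta_k\ge\sigma_j/C$, so
\begin{equation}\label{KT}
K_j\le T_j+CS_j/\sigma_j^2 .
\end{equation}

Let $j\ge1$. At each of the $T_j-1$ boundaries between rounds of the class, \eqref{deep} gives $\Delta_k+\Delta_{k+1}\ge d_j/2$. Each iteration belongs to at most two boundaries. Therefore
\begin{equation}\label{Tj}
T_j\le1+16S_j/d_j^2 .
\end{equation}

In class $0$, follow the value $F^\ell(\pi^k)$ from the end of the first round to the end of the last. It starts at or above $v^*-2C_0\epsilon$, and by Lemma~\ref{lem:price}(a) it ends at or below $v^*+C\Delta_k$. An iteration lowers it by at most $C\Delta_k$, and pricing never lowers it. All but at most $q$ of the $T_0-1$ pricing steps raise it as in Lemma~\ref{lem:price}(c). Hence
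\[
(T_0-1-q)\,\epsilon/B\le2C_0\epsilon+C\sum_k\Delta_k\le2C_0\epsilon+C\sqrt{K_0S_0}.
\]
Since $q\le\epsilon^{-2}$, the arithmetic-geometric mean inequality gives $T_0\le K_0/2+C(1+S_0)/\epsilon^2$. Also $\sigma_0=\epsilon$.

Substituting these bounds into \eqref{KT}, we get a constant $C_1$ with $K_j\le C_1(1+S_j)/\sigma_j^2$ for all $j\ge0$. Proposition~\ref{prop:energy} with $\eta=\sigma_j^2/(4C_1)$ now gives
\[
S_j\le C(1+d_j/\sigma_j^2)+\tfrac12(1+S_j).
\]
As $d_j/\sigma_j^2\ge1$, we conclude that
\begin{equation}\label{class}
1+S_j\le Cd_j/\sigma_j^2,\qquad K_j\le Cd_j/\sigma_j^4 .
\end{equation}

Every class $j\ge1$ has $d_j\le\delta_1\le B$. Summing \eqref{class} with $\sigma_j\ge\epsilon$ gives $\sum_jK_j\le C(\epsilon+\delta_1)\epsilon^{-4}$. Moreover, $T_0\le K_0\le C\epsilon^{-3}$, and \eqref{Tj} gives $T_j\le1+C2^{-j}\epsilon^{-3}$ for $1\le j\le\log_2(B/\epsilon)$. This bounds the number of rounds.

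With tightened tolerances, $\delta_\ell\le C\epsilon_\ell$ holds in every round. Before the first reduction this follows from $\epsilon_1>1/10$. Afterwards it follows from \eqref{stage}, applied at the latest reduction. Thus $\sigma_j\ge d_j/C$ for all $j$, and \eqref{class} gives $\sum_jK_j\le C\sum_jd_j^{-3}\le C\epsilon^{-3}$.
\end{proof}

\section{Worst-Case Instances}\label{sec:lower}

\subsection{Instance Generation}
An instance includes its initial columns and its starting state. We describe both instances in the dual space. The vector $\pi$ has a distinguished coordinate $y$ with unit vector $e_y$, and we set $t=-Ne_y$.

Each block is given a list of inequalities $a_i^\top\pi\le b_i$. Its polytope is the simplex $X_n=\{x\ge0:\sum_ix_i\le1\}$, and variable $i$ has column $4a_i$ and cost $4b_i$. The vertex $0$ is always an initial column. We call an inequality \emph{known} if its column is in $I_n^\ell$, and we call $a_i^\top\pi-b_i$ its \emph{violation}. Then
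\[
f_n^\ell(\pi)=y+4\max\Big\{0,\ \max_{i\text{ known}}(a_i^\top\pi-b_i)\Big\}.
\]
All dual points below have norm less than $3$, so they are interior to $\Pi$ when $M\ge3$.

\begin{lemma}\label{lem:kkt}
Suppose that $\pi^+\in\Pi$ satisfies the known inequalities of block $n$ and that
\begin{equation}\label{kkt}
\rho(\pi^{k-1}-\pi^+)-\alpha_n^{k-1}-e_y=\sum_i\mu_ia_i ,
\end{equation}
where the sum is over known inequalities that are tight at $\pi^+$, $\mu_i\ge0$ and $\sum_i\mu_i\le4$. Then $\pi_n^k=\pi^+$. The reduced cost of each inequality is $-4$ times its violation at $\pi^k$.
\end{lemma}
\begin{proof}
Give weight $\mu_i/4$ to column $i$ and the remaining weight to the zero column. This shows that $e_y+\sum_i\mu_ia_i\in\partial f_n^\ell(\pi^+)$, so \eqref{kkt} is the optimality condition of \eqref{admm}. Finally, $u_n^k=-\varphi_n^\ell(\pi^+)=0$.
\end{proof}

By \eqref{opt}, a fixed point of \eqref{admm} in the interior of $\Pi$ minimizes $F^\ell$ over $\mathbb R^m$. We use this to compute $v_\ell$. When all columns are known, it also shows that \eqref{P} is feasible.

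\subsection{Fixed Tolerances}
Let $\rho=1$ and $0<\epsilon\le10^{-4}$. Put
\[
\theta=200\epsilon,\qquad \eta=\theta^2\le1/2500,\qquad J=\lfloor1/(200\eta)\rfloor .
\]
There are two blocks, and $\pi=(y,p_1,\dots,p_{J+1},s,w)$. Block 1 has the inequalities
\begin{subequations}
\begin{align}
0\le p_j&\le2, && j=1,\dots,J+1,\label{Abox}\\
w-\theta s&=0,\label{Aline}\\
y-s&\le1/4,\label{Akick}\\
2(j+1)\eta+p_j-\eta p_{j+1}-y&\le0, && j=1,\dots,J,\label{Acut}
\end{align}
\end{subequations}
where \eqref{Aline} counts as two inequalities. Block 2 has the same list with $-w$ in place of $w$. We call the $j$-th inequality of \eqref{Acut} \emph{cut $j$}. Everything except cuts $2,\dots,J$ is known initially. The starting state has $p_1=2$ and all other entries zero.

The two copies of \eqref{Aline} are nearly parallel lines, so ADMM spirals for about $1/\eta$ iterations before it can stop. During that time, the small coefficient $\eta$ in cut $\ell$ moves $p_{\ell+1}$ from $0$ to $2$. Cut $\ell+1$ then becomes the most violated, although it barely improves the RMP. Adding it raises $y$ for one iteration, and \eqref{Akick} turns this rise into a new spiral.

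We consider states with $w=0$ and $\alpha_1=-\alpha_2=\beta e_w$, where $e_w$ is the unit vector of $w$. The two subproblems are then mirror images. If block 1 returns $(y^+,p^+,s^+,w^+)$, the next state has $\pi=(y^+,p^+,s^+,0)$ and $\beta^+=\beta+w^+$, and $r_d=\sqrt2\,|w^+|$.

Let $\nu$ be the multiplier of \eqref{Akick}. The $w$-row of \eqref{kkt} says that \eqref{Aline} has signed multiplier $-\beta^+$. The $s$-row and the equation \eqref{Aline} then become $s^+=s+\nu-\theta\beta^+$ and $\beta^+=\beta+\theta s^+$. In terms of the complex number $\zeta=s+\mathrm i\beta$, these two equations are equivalent to
\begin{equation}\label{spiral}
\zeta^+=\frac{\zeta+\nu}{1-\mathrm i\theta}.
\end{equation}
Call a state \emph{$\ell$-ready} if $y=2(\ell-1)\eta$, $p_\ell=2$, all other $p_j$ are zero, and $|\zeta|\le0.01$. The starting state is $1$-ready.

\begin{proposition}\label{prop:round}
Let $\ell\le J$. Suppose that a round with tolerance $\epsilon$ starts from an $\ell$-ready state and that the known cuts are $1,\dots,\ell$. Then the round takes more than $5/\eta$ iterations and ends in an $(\ell+1)$-ready state. Moreover, $v_\ell=4\ell\eta$.
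\end{proposition}
\begin{proof}
We exhibit the iterates and verify them with Lemma~\ref{lem:kkt}. At each of them, cut $\ell$ is tight and $p_j=0$ for $j\notin\{\ell,\ell+1\}$. Given \eqref{Abox}, this implies $y^+\ge2\ell\eta$, so the earlier cuts hold.

\emph{First iteration.} Give cut $\ell$ the multiplier $\mu$, and give the bounds \eqref{Abox} multiplier zero. The remaining rows of \eqref{kkt} are
\[
y^+=y-1+\mu-\nu,\qquad p_\ell^+=2-\mu,\qquad p_{\ell+1}^+=\eta\mu .
\]
Cut $\ell$ is tight exactly when $\mu=(3+\nu+4\eta)/(2+\eta^2)$, and we choose this value. For $\nu\in[0,1]$, we then have
\[
0\le\mu-\frac{3+\nu}2\le2\eta,\qquad 0\le y^+-\frac{1-\nu}2\le2\ell\eta\le0.01,\qquad |s^+-\nu|\le|\zeta|+\theta^2\le0.011 ,
\]
where the last estimate uses \eqref{spiral}. Hence $y^+-s^+-1/4$ is within $0.021$ of $1/4-3\nu/2$. It is positive at $\nu=0.15$ and negative at $\nu=0.19$. Choose $\nu$ between these values so that \eqref{Akick} is tight. Then
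\[
1.575\le\mu\le1.6,\qquad 0.4\le p_\ell^+\le0.425,\qquad 0.139\le|\zeta^+|\le0.2 .
\]
The bounds \eqref{Abox} hold and $\mu+\nu+|\beta^+|<4$, so Lemma~\ref{lem:kkt} applies. The round continues because $r_p\ge\mu>1$.

\emph{Later iterations.} Suppose that cut $\ell$ is tight, $p_\ell\in[0,0.425]$, $p_{\ell+1}=r\in[0,2]$ and $|\zeta|\le0.2$. We claim that the next iterate is given by \eqref{spiral} with $\nu=0$ and by
\begin{equation}\label{drift}
p_\ell^+=0,\qquad r^+=\min\Big\{2,\ r+\frac{\eta(1-p_\ell)}{1+\eta^2}\Big\},\qquad y^+=2(\ell+1)\eta-\eta r^+ .
\end{equation}
Inequality \eqref{Akick} holds because $y^+-s^+\le0.011+0.2$. Equation \eqref{kkt} holds with the following multipliers:
\begin{align*}
\text{cut }\ell:&\quad \mu=1+y^+-y=1-p_\ell-\eta(r^+-r)\in[1/2,1],\\
p_\ell\ge0:&\quad \mu-p_\ell\in[0,1],\\
p_{\ell+1}\le2:&\quad \eta\mu-(r^+-r)=\eta(1-p_\ell)-(1+\eta^2)(r^+-r)\in[0,\eta].
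\end{align*}
The last one vanishes unless $r^+=2$. Together with $|\beta^+|$, they sum to less than $4$. This proves the claim, and its hypotheses hold again at the new iterate.

\emph{End of the round.} At a later iteration, $r_p\ge|s^+-s|=\theta|\beta^+|$ and $r_d\ge\theta|s^+|$. The round can therefore end only when $|\zeta^+|\le\sqrt2\,\epsilon/\theta<0.01$. After $i\le5/\eta$ later iterations, however,
\[
|\zeta|\ge0.139\,(1+\eta)^{-i/2}\ge0.139\,e^{-5/2}>0.01 .
\]
So the round has more than $5/\eta$ iterations. From the third iteration on, $r$ grows by at least $\eta/2$ per iteration until it equals $2$. It therefore equals $2$ before the round ends, and from then on $y=2\ell\eta$. The round does end, since $\zeta\to0$, and its last state is $(\ell+1)$-ready.

By \eqref{drift}, the $(\ell+1)$-ready state with $\zeta=0$ is a fixed point. It gives $v_\ell=2y=4\ell\eta$.
\end{proof}

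\begin{theorem}[Lower Bound for Fixed Tolerances]\label{thm:four}
Let $\rho=1$, $M\ge3$ and $0<\epsilon\le10^{-4}$. There is an instance with two blocks and $m=O(\epsilon^{-2})$ on which CDWD with fixed tolerances has scale $6$ and performs more than
\[
\frac1{100}\,(200\epsilon)^{-4}
\]
ADMM iterations in rounds whose gap is at least $1/200$. The same holds if the tolerances for $r_p$, $r_d$ and \eqref{test} are any positive numbers not exceeding $\epsilon$.
\end{theorem}
\begin{proof}
All columns of the instance have $\norm{A_n^i}\le6$. Consider an $(\ell+1)$-ready state with $1\le\ell<J$. Cut $\ell+1$ has violation $2+4\eta$, and every other inequality has violation at most $0.01$. Both blocks therefore add cut $\ell+1$. By induction, Proposition~\ref{prop:round} applies to rounds $1,\dots,J$. Its proof is unaffected by smaller tolerances.

We have $v^*=v_J$, so $\delta_\ell=4(J-\ell)\eta\le0.02$. The priced vectors and the minimizers found above have norm less than $3$, and the columns of \eqref{Abox} have norm $4$. Thus the run has scale $6$. For $\ell\le J/2$, the gap is at least $2J\eta\ge1/200$. There are $\lfloor1/(400\eta)\rfloor\ge1/(500\eta)$ such rounds, and each has more than $5/\eta$ iterations.
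\end{proof}

Tightened tolerances avoid this behavior on the same instance. Since $\epsilon_1>1/10$, the first round ends after two or three iterations, with $p_2\le4\eta$. Cut $J$ then has violation at least $0.008$ and is the most violated inequality. It is added at once, which gives $\delta_2=0$.

\subsection{Arbitrary Tolerances}
The second instance does not depend on how long ADMM runs. Let $0<\epsilon\le10^{-2}$ and put
\[
L=\lfloor(4\epsilon)^{-2}\rfloor,\qquad h=L^{-1/2}\in[4\epsilon,5\epsilon],\qquad \eta=2h^3,\qquad J=\lfloor1/(5\eta)\rfloor .
\]
Note that $L\eta=2h$. Let $\pi=(y,p_1,\dots,p_{J+L})$ and $W_j=p_{j+1}+\dots+p_{j+L}$. All $N$ blocks have the inequalities
\begin{subequations}
\begin{align}
0\le p_i&\le h, && i=1,\dots,J+L,\label{Bbox}\\
\omega_j\,(j\eta h+p_j-\eta W_j-y)&\le0, && j=1,\dots,J,\label{Bcut}
\end{align}
\end{subequations}
where $\omega_j=(1+3\eta)^{J-j}\in[1,2]$. We again call the inequalities \eqref{Bcut} cuts. The bounds \eqref{Bbox} and cut $1$ are known initially. The bounds imply
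\begin{equation}\label{window}
|W_i-W_j|\le|i-j|\,h .
\end{equation}

Cut $j$ resets $p_j$ to zero and slightly raises the next $L$ coordinates. Each coordinate thus reaches $h$ by the time its own cut is next in line. To make this precise, say that $\pi$ is in \emph{position $j$} if it satisfies \eqref{Bbox}, if $p_i=0$ for $i\notin\{j+1,\dots,j+L\}$, and if
\[
y=j\eta h-\eta W_j,\qquad p_{j+d}\ge(L+1-d)\,\eta/2\quad(d=1,\dots,L).
\]
In particular, $p_{j+1}=h$. We start in position $1$ with $p_2=\dots=p_{L+1}=h$ and $\alpha^0=0$. The blocks are identical, so $\pi_n^k=\pi^k$ and $\alpha^k=0$ throughout.

\begin{proposition}\label{prop:belt}
Suppose that the known cuts are $1,\dots,j$ and that $\pi$ is in position $j-1$ or $j$. One iteration with any $\rho\in(0,1]$ leads to position $j$. If $j<J$, then cut $j+1$ is the unique most violated inequality there, and its violation exceeds $h$.
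\end{proposition}
\begin{proof}
For $\mu\in[1/2,3/2]$, put
\[
p_i^+=\min\{h,\ p_i+\eta\mu/\rho\}\quad(j<i\le j+L),\qquad p_i^+=0\quad\text{otherwise},\qquad y^+=j\eta h-\eta W_j^+ .
\]
Each coordinate with $j<i\le j+L$ either reaches $h$ or grows by at least $\eta/2$. Hence $\pi^+$ is in position $j$. Cut $j$ is tight at $\pi^+$, and the earlier cuts hold by \eqref{window}.

We have $|y^+-y|\le\eta h+\eta Lh<1/2$. By the intermediate value theorem, we can choose $\mu$ so that $\mu=1+\rho(y^+-y)$. Then \eqref{kkt} holds with the following multipliers:
\begin{align*}
\text{cut }j:&\quad \mu/\omega_j,\\
p_j\ge0:&\quad \mu-\rho p_j\in[0,\mu],\\
p_i\le h\ \ (j<i\le j+L):&\quad \eta\mu-\rho(p_i^+-p_i)\in[0,\eta\mu].
\end{align*}
A multiplier in the last line vanishes unless $p_i^+=h$. The total is at most $\mu(2+2h)<4$, so Lemma~\ref{lem:kkt} applies.

In position $j$, the violation of cut $j+d$ is
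\[
\omega_{j+d}\big(d\eta h+p_{j+d}+\eta(W_j-W_{j+d})\big)\le\omega_{j+d}\,h\,(1+2d\eta).
\]
Equality holds for $d=1$, because $p_{j+1}=h$ and $p_{j+L+1}=0$. For $d\ge2$ we have $1+2d\eta<(1+3\eta)^{d-1}(1+2\eta)$, so the violation is strictly smaller than for $d=1$.
\end{proof}

\begin{theorem}[Lower Bound for Every Schedule]\label{thm:three}
Let $N\ge1$, $M\ge3$ and $0<\epsilon\le10^{-2}$. There is an instance with $N$ blocks and $m=O(\epsilon^{-3})$ with the following property. Run CDWD with any penalty in $(0,1]$ at each iteration, and with any positive number of iterations and any pricing tolerance in each round. Then the run has scale $\max\{12,N\}$. In every round $\ell\le\epsilon^{-3}/3000$, the gap is at least $\epsilon/3$ and the best column is a new column that passes \eqref{test} at tolerance $\epsilon$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:belt}, each round adds either nothing or the next cut. The cuts known in round $\ell$ are therefore $1,\dots,j$ for some $j\le\ell$. All columns have $\norm{A_n^i}\le8\sqrt{2+L\eta^2}\le12$. If $j<J$, the next cut has reduced cost below $-4h\le-16\epsilon$, so it passes \eqref{test}.

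The point in position $j$ with $p_{j+1}=\dots=p_{j+L}=h$ is a fixed point. Hence $v_\ell=N(j\eta h-2h^2)$ and $\delta_\ell=N(J-j)\eta h\le N$. Every point in some position has $\norm p^2\le Lh^2=1$ and $|y|\le1$, which gives the scale. For $\ell\le J/2$,
\[
\delta_\ell\ge J\eta h/2\ge2\epsilon\,(1/5-\eta)\ge\epsilon/3 .
\]
Finally, $J/2\ge1/(20h^3)-1/2\ge\epsilon^{-3}/3000$.
\end{proof}

\subsection{ADMM Parameters}
The restriction to penalties at most $1$ is a choice of units. Let $\bar\rho>0$. Divide the costs, $M$ and $\pi^0$ by $\bar\rho$, and multiply all penalties by $\bar\rho$. Substitution in \eqref{admm} shows that $\alpha^k$ and $r_p^k$ are unchanged, while $\pi^k$, $r_d^k$, the reduced costs and the gaps are divided by $\bar\rho$.

Theorem~\ref{thm:three} therefore extends to all penalty sequences bounded by $\bar\rho$, with constants that depend on $\bar\rho$. This includes the residual balancing rule of \cite[Section 5.1]{ea}, started at $\bar\rho$. Indeed, $r_d=0$ on our instance, so that rule never raises the penalty.

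\begin{theorem}[Worst-Case Complexity]
Fix $\rho>0$, $M\ge3\max\{1,1/\rho\}$ and $B\ge12\max\{1,1/\rho\}$, and consider all runs of scale $B$, with $m$ unrestricted. As $\epsilon\to0$, the largest number of ADMM iterations is $\Theta(\epsilon^{-4})$ with fixed tolerances and $\Theta(\epsilon^{-3})$ with tightened tolerances. In both cases the largest number of rounds is $\Theta(\epsilon^{-3})$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, build the instances of Theorems~\ref{thm:four} and~\ref{thm:three} with $N=2$ and accuracy $\epsilon'=\max\{1,\rho\}\epsilon$, and rescale them with $\bar\rho=\rho$. In the original units, a tolerance $\epsilon$ becomes $\epsilon$ for $r_p$, and $\rho\epsilon$ for $r_d$ and \eqref{test}. Both values are at most $\epsilon'$, so the two theorems apply. The rescaled runs have scale $B$, and every round contains at least one iteration.
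\end{proof}

\section{Conclusion}
We determined the worst-case cost of CDWD at fixed penalty and bounded scale. Fixed tolerances square the cost of a single master problem. Geometric tightening lowers the exponent from four to three, and neither another schedule nor a uniformly bounded penalty rule lowers it further.

The hard instances prescribe their initial columns, their dimension grows with $1/\epsilon$, and we have not optimized the constants. Our results do not settle the worst case for a fixed number of linking constraints, or for a penalty that grows as $\epsilon\to0$.

\end{document}
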